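\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\fl}{\mathrm{fl}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ppoly}{\mathsf{P}/\mathsf{poly}}
\newcommand{\Lpoly}{\mathsf{L}/\mathsf{poly}}
\newcommand{\TC}{\mathsf{TC}^0}

\title{On the role of rounding bias in the expressive power and
parallelizability of linear recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear recurrent networks can be evaluated in parallel because affine updates
compose to affine updates. The same property limits their expressive power. It
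is lost when the state is rounded after every step. We study for which monotone
rounding rules, deterministic or stochastic, the known limitations survive.
Under every rule with nonzero bias, even an inverse-polynomial one, two stacked
scalar channels without an activation function simulate all polynomial-size
circuits. At logarithmic precision, two coupled channels simulate all
polynomial-size branching programs. Unbiased stochastic rounding is the only
exception. In fixed-point arithmetic, with input-independent transitions and a
linear readout, it confines recurrences of any width and length to depth-two
threshold circuits, and the inner product function requires exponential
precision. In floating-point arithmetic, even this rule permits the simulation
of arbitrary circuits.
\end{abstract}

\section{Introduction}\label{sec:intro}

State-space models and other linear recurrent neural networks (RNNs) are widely
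used for long sequences \cite{mamba,s4}. Their state follows an affine
recurrence $h_t=A_th_{t-1}+b_t$. It can be evaluated by a parallel scan during
training and one step at a time during generation.

The price of this parallelism is well understood. Merrill, Petty, and Sabharwal
\cite{illusion} place models with diagonal or input-independent transitions in
$\TC$, the class of constant-depth threshold circuits of polynomial size.
Merrill et al.~\cite{why} place general linear RNNs in $\mathsf{PNC}^1$. They
also show that nonlinear RNNs solve $\mathsf L$-complete problems at
logarithmic precision and $\mathsf P$-complete problems at polynomial
precision. The upper bounds regroup the sums and products of the unrolled
recurrence. This is not valid for an implementation that rounds $h_t$ whenever
it is stored. Li et al.~\cite{li} raise the corresponding question for
transformers. For linear recurrences, analyses at constant precision, such as
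those in \cite{alsmann,sarrof}, concern finite automata. They do not decide
whether the gap between linear and nonlinear RNNs persists.

It is known that deterministic rounding can serve as a nonlinearity. Foerster
\cite{foerster} and Murphy \cite{murphy} demonstrate this on floating-point
arithmetic. Hwang et al.~\cite{hwang} prove universality results for
floating-point networks that cover the identity activation. For rounded linear
dynamical systems, Baier et al.~\cite{baier} prove $\mathsf{PSPACE}$-hardness
of reachability, and Lefaucheux et al.~\cite{lefaucheux} prove undecidability
in floating-point arithmetic. These constructions rely on particular
deterministic rules and on several interacting variables. They do not cover a
diagonal channel. Nor do they cover stochastic rounding ($\SR$), the standard
remedy for systematic rounding errors \cite{croci,gupta}. To our knowledge, it
has been open which rounding rules, if any, preserve the limitations of linear
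recurrences.

In this paper, we classify all monotone rules that round to a neighboring grid
point. We distinguish three scenarios: biased rounding, unbiased rounding in
fixed-point arithmetic, and unbiased rounding in floating-point arithmetic. Our
contributions are the following.
\begin{enumerate}
\item Every biased rule closes the gap between linear and nonlinear RNNs, up to
polynomial padding. A single scalar channel can evaluate an arbitrary circuit,
and a second channel reads out the result. The proof accumulates the bias of
many roundings into a cosine of the state.
\item In fixed-point arithmetic, $\SR$ preserves the $\TC$ bound for
input-independent transitions and a linear readout. No stability or margin
assumption is needed. The separation from all other rules is unconditional.
\item In floating-point arithmetic, $\SR$ also simulates arbitrary circuits
with bounded error. Hence no rule preserves the bound in this format, unless
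$\TC=\Ppoly$.
\end{enumerate}
Table~\ref{tab:summary} lists the results. The simulations use
position-dependent parameters and polynomially many extra steps. We do not
settle one case: fixed-point $\SR$ with input-dependent transitions and constant
error probability. For such transitions we prove an upper bound only when the
error probability is small.

\begin{table}[ht]
\centering\footnotesize
\caption{Power of linear recurrences that round their state.}\label{tab:summary}
\begin{tabular}{llll}\hline
Format & Rule & Result & Reference\\\hline
Fixed point & Any biased rule & All of $\Ppoly$, polynomial precision & Theorem~\ref{thm:circuits}\\
Fixed point & Any biased rule & All of $\Lpoly$, logarithmic precision & Theorem~\ref{thm:programs}\\
Floating point & Any biased rule & Both, with contractive transitions & Corollary~\ref{cor:float}\\
Either & $\SR$, small error & No more than exact arithmetic & Proposition~\ref{prop:mean}\\
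Fixed point & $\SR$ & Within depth-two $\TC$ (input-independent $A_t$) & Theorem~\ref{thm:upper}\\
Floating point & $\SR$ & All of $\Ppoly$, polynomial precision & Theorem~\ref{thm:floatsr}\\\hline
\end{tabular}
\end{table}

Section~\ref{sec:rules} defines the rounding rules and number formats.
Section~\ref{sec:model} introduces the recurrences and shows how their rounding
bias can be accumulated. The three scenarios are analyzed in
Section~\ref{sec:analysis}. Section~\ref{sec:cases} evaluates the bounds for
common rules, and Section~\ref{sec:conclusion} concludes.

\section{Rounding rules and number formats}\label{sec:rules}

We first describe rounding to the integers and then derive both number formats
from it. We write $\{x\}$ for the fractional part of $x\in\R$ and $\|x\|$ for
its distance to the nearest integer. We put $\chi(x):=\exp(2\pi\mathrm ix)$.
Logarithms are natural, and circuit classes are nonuniform.

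\subsection{Rounding rules}

\begin{definition}\label{def:rule}
A \emph{profile} is a nondecreasing function $q:[0,1]\to[0,1]$ with $q(0)=0$
and $q(1)=1$. A \emph{rounding rule} with profile $q$ leaves integers unchanged
and, for $x\notin\Z$, returns
\[
\fl(x)=\begin{cases}\lceil x\rceil&\text{with probability }q(\{x\}),\\
\lfloor x\rfloor&\text{otherwise.}\end{cases}
\]
If $q$ jumps at $\{x\}$, the probability may be any number between the
one-sided limits of $q$, and it may depend on $x$. Different calls use
independent randomness. The \emph{bias function} is
$\beta(x):=q(\{x\})-\{x\}$, and the \emph{bias} is
$\varepsilon:=\sup_x|\beta(x)|$.
\end{definition}

The freedom at the jumps covers tie-breaking conventions such as ties to even.
The only rule with $\varepsilon=0$ is $\SR$, which has $q(u)=u$. We call every
other rule \emph{biased}.

\subsection{Fixed-point and floating-point formats}

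After a change of units, a fixed-point format consists of integers, and we
apply $\fl$ directly. In a floating-point format with $s$-bit significands,
zero is exact, and a number with $2^{e+s-1}\le|x|<2^{e+s}$ is rounded to
$2^e\,\fl(2^{-e}x)$. Thus the representable numbers are the integers in
$[2^{s-1},2^s]$, the even integers in $[2^s,2^{s+1}]$, and so on. We assume that
overflow and underflow do not occur, since they are nonlinearities in their own
right.

\subsection{Fourier coefficients of the bias}

Let $\widehat\beta_l:=\int_0^1\beta(u)\chi(-lu)\,du$. The cost of our
simulations depends on the largest nonconstant Fourier mode of $\beta$.

\begin{lemma}\label{lem:mode}
For a biased rule, $\kappa:=\sup_{l\ge1}|\widehat\beta_l|$ is attained at some
integer $k\ge1$, and
\[
\varepsilon^3/35\le\kappa\le1/(2\pi).
\]
\end{lemma}
\begin{proof}
For $l\ne0$, integration by parts gives
\begin{equation}\label{eq:parts}
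\widehat\beta_l=\frac1{2\pi\mathrm il}\int_0^1\chi(-lu)\,dq(u).
\end{equation}
Hence $|\widehat\beta_l|\le1/(2\pi|l|)$. This proves the upper bound and shows
that the supremum is attained.

Take $u_0\in(0,1)$ with $\eta:=|\beta(u_0)|>0$. Replacing $q(u)$ by $1-q(1-u)$
if necessary, we may assume $\beta(u_0)=\eta$. Then $u_0\le1-\eta$. By
monotonicity, $\beta\ge2\eta/3$ on $[u_0,u_0+\eta/3]$. Since $q\le1$, we also
have $\beta\le\eta/3$ on $[1-\eta/3,1]$. The variance of $\beta$ on $[0,1]$ is
therefore at least $(\eta/3)\cdot2(\eta/6)^2=\eta^3/54$. Letting
$\eta\to\varepsilon$ and using Parseval's identity, we obtain
\[
\frac{\varepsilon^3}{54}\le2\sum_{l\ge1}|\widehat\beta_l|^2
\le2\int_0^\infty\min\{\kappa^2,(2\pi t)^{-2}\}\,dt=\frac{2\kappa}\pi.\qedhere
\]
\end{proof}

The symbols $k$ and $\kappa$ keep this meaning throughout the paper.

\section{Linear recurrences in finite-precision arithmetic}\label{sec:model}

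\subsection{The model}

\begin{definition}\label{def:rec}
A \emph{recurrence} of width $d$ and length $T$ processes $x\in\{0,1\}^n$ by
\begin{equation}\label{eq:rec}
h_t=\fl\big(A_t(x_{i(t)})\,h_{t-1}+b_t(x_{i(t)})\big),\qquad t=1,\dots,T.
\end{equation}
The initial state $h_0\in\R^d$ and the schedule $i(t)$ are fixed, and each
coordinate is rounded once per step. The \emph{output} $y$ is a designated
coordinate of $h_T$, and $x$ is accepted if $y$ exceeds a fixed threshold
$\theta$. The recurrence \emph{computes $f$ with error $\delta$} if, for every
$x$, its decision equals $f(x)$ with probability at least $1-\delta$. It is
\emph{non-selective} if the matrices $A_t$ do not depend on $x$, and
\emph{one-pass} if $i(t)$ is nondecreasing.
\end{definition}

A fixed-point recurrence has \emph{precision} $p$ if its parameters are
multiples of $2^{-p}$, and all parameters and all states on all runs have
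entries of absolute value below $2^p$. A floating-point recurrence has
precision $O(p)$ if its states and parameters have $O(p)$-bit significands.

A one-pass recurrence is a linear RNN run on a padded input. A linear readout
can be absorbed into the last step. If $A_t$ is a triangular $2\times2$ matrix,
the recurrence is a stack of two diagonal layers with one channel each.
Dependence on $t$ can be traded for width: place $A_1,\dots,A_T$ on the block
subdiagonal of one matrix and stack the $b_t$, so that block $t$ holds $h_t$ at
time $t$.

Without rounding, the output of a non-selective recurrence is an affine
function of $x$. It then computes a single linear threshold function, so any
further power is due to rounding alone.

\subsection{Accumulation of the bias}\label{sec:sweeps}

Averaging translates of $\beta$ against a suitable density isolates its $k$th
Fourier mode. Mhaskar and Micchelli \cite{mhaskar} use this device for periodic
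activation functions. Here $\beta$ may be discontinuous, and earlier rounding
errors perturb its arguments. The following variant of Koksma's inequality
handles both difficulties.

\begin{lemma}\label{lem:quad}
Let $\rho:\R\to[0,2]$ be continuous and $1$-periodic, with isolated zeros and
$\int_0^1\rho=1$. Let $m\ge1$, and for $j\in\Z$ define $\varphi_j$ by
$\int_0^{\varphi_j}\rho=j/m$. If the real numbers $u,\zeta_1,\dots,\zeta_m$
satisfy $\|\zeta_j-u-\varphi_j\|<1/(2m)$ for all $j$, then
\[
\Big|\sum_{j=1}^m\E\,[\fl(\zeta_j)-\zeta_j]
-m\int_0^1\beta(u+\varphi)\rho(\varphi)\,d\varphi\Big|\le4.
\]
\end{lemma}
\begin{proof}
The function $\bar q(x):=\lfloor x\rfloor+q(\{x\})$ is nondecreasing and
satisfies $\bar q(x+1)=\bar q(x)+1$. Put $t_j:=u+\varphi_j$. Then
$t_{j+m}=t_j+1$ and $t_{j+1}-t_j\ge1/(2m)$. Hence, up to an integer, $\zeta_j$
lies in the open interval $(t_{j-1},t_{j+1})$. It follows that both
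\[
\E\,[\fl(\zeta_j)-\zeta_j]\qquad\text{and}\qquad
m\int_{\varphi_{j-1}}^{\varphi_j}\beta(u+\varphi)\rho(\varphi)\,d\varphi
\]
lie in $[\,\bar q(t_{j-1})-t_{j+1},\ \bar q(t_{j+1})-t_{j-1}\,]$. The sum of
the lengths of these intervals over $j=1,\dots,m$ telescopes to $4$.
\end{proof}

We now turn this averaging into steps of the form \eqref{eq:rec}. Fix a biased
rule and a power of two $m$, and let $w$ be an integer nearest to $m\kappa$.
Note that $w\le m$. Let $z$ and $r$ be coordinates of a fixed-point state. A
\emph{probe} is a pair of steps whose linear parts undo each other. We use two
kinds:
\begin{subequations}
\begin{align}
r&\leftarrow\fl(r+\tau z+\alpha_j),& r&\leftarrow\fl(r-\tau z+j/m);\label{eq:ext}\\
z&\leftarrow\fl((1+\tau)z+\alpha_j),& z&\leftarrow\fl(az+j/m).\label{eq:int}
\end{align}
\end{subequations}
The \emph{external} probe \eqref{eq:ext} has \emph{target} $r$, and the
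\emph{internal} probe \eqref{eq:int} has target $z$. Coordinates that are not
mentioned are copied, which is exact. In an internal probe, $a$ is a dyadic
approximation of $1/(1+\tau)$, and we require
\begin{equation}\label{eq:adm}
0\le\tau\le\frac1{32m},\qquad
\Big|a-\frac1{1+\tau}\Big|\,|z'|\le\frac1{16m},
\end{equation}
where $z'$ is the result of the first step. A \emph{sweep} with multiplier
$\tau$ and phase $c\in\R$ performs the probes $j=1,\dots,m$, all of one kind,
and then subtracts an integer $K$ from the target. The phase determines the
$\alpha_j$ and $K$ as follows.

\begin{lemma}\label{lem:sweep}
There are multiples $\alpha_1,\dots,\alpha_m\in[0,1)$ of $1/(8m)$ and an
integer $K$, depending only on $q$, $m$, and $c$, with the following
properties.

(i) On every run, the values of the target after each probe and at the end of
the sweep are within $8m$ of its value at the start of the sweep.

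(ii) Consider $S\ge1$ consecutive sweeps with a common target, multipliers
$\tau_l$, and phases $c_l$. Let $u_1,\dots,u_S$ be determined before the first
sweep. Suppose that, on every run,
\begin{equation}\label{eq:phase}
\|\tau_lz-u_l\|\le\frac1{4m}
\end{equation}
at the start of each probe of sweep $l$. Then, with conditional probability at
least $1-2\exp(-100S/m)$ given the past, the total change of the target is
within $20S$ of
\[
w\sum_{l=1}^S\cos2\pi(ku_l+c_l).
\]
\end{lemma}
\begin{proof}
Write $\widehat\beta_k=\kappa\chi(\psi)$, and put
$\rho(\varphi):=1+\cos2\pi(k\varphi+\psi-c)$. Then
\begin{equation}\label{eq:cos}
\int_0^1\beta(u+\varphi)\rho(\varphi)\,d\varphi
=\widehat\beta_0+\mathrm{Re}\big(\chi(c-\psi)\chi(ku)\widehat\beta_k\big)
=\widehat\beta_0+\kappa\cos2\pi(ku+c).
\end{equation}
Take $\varphi_j$ from Lemma~\ref{lem:quad}, and choose $\alpha_j$ with
$\|\alpha_j-\varphi_j\|\le1/(8m)$. Let $K$ be an integer nearest to
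$\sum_j(\alpha_j+j/m)+2m\widehat\beta_0$, so that $|K|\le4m$.

\textbf{Part (i)}: Let $v$ be the value of the target before probe $j$, and let
$\sigma_j,\sigma_j'\in(-1,1)$ be the two rounding errors of the probe. For both
kinds of probe, the two numbers being rounded are
\[
\zeta_j=v+\tau z+\alpha_j,\qquad
\zeta_j'=v+\alpha_j+\sigma_j+j/m+\xi_j,\qquad|\xi_j|\le\frac1{8m},
\]
where $z$ is evaluated before the probe. For an external probe this holds with
$\xi_j=0$. For an internal probe we have $v=z$ and
$z'/(1+\tau)=z+(\alpha_j+\sigma_j)/(1+\tau)$, so \eqref{eq:adm} gives
$|\xi_j|\le2\tau+1/(16m)\le1/(8m)$. Thus the probe changes the target by the
integer
\begin{equation}\label{eq:incr}
\alpha_j+j/m+\sigma_j+\sigma_j'+\xi_j,
\end{equation}
whose absolute value is at most $4$. Together with $|K|\le4m$, this proves (i).

\textbf{Part (ii)}: Consider one sweep and drop the index $l$. Since $v$ and
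$\zeta_j+\sigma_j$ are integers, we have $\alpha_j+\sigma_j\equiv-\tau z$
modulo $1$. Therefore \eqref{eq:phase} implies, on every run,
\[
\|\zeta_j-u-\varphi_j\|\le\frac3{8m},\qquad
\|\zeta_j'+u-j/m\|\le\frac3{8m}.
\]
Split each rounding error into its conditional mean given the past and a
martingale difference. By Lemma~\ref{lem:quad} and \eqref{eq:cos}, the
conditional means of the $\sigma_j$ sum to within $4$ of
$m\widehat\beta_0+m\kappa\cos2\pi(ku+c)$. By the same lemma with the constant
density and with $-u$ in place of $u$, those of the $\sigma_j'$ sum to within
$4$ of $m\widehat\beta_0$.

Now sum \eqref{eq:incr} over $j$ and subtract $K$. The sweep changes the target
by $w\cos2\pi(ku+c)$, plus $2m$ martingale differences, plus a remainder of
absolute value at most $4+4+\frac18+\frac12+\frac12<10$. Given the past, each
martingale difference lies in an interval of length one. By the
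Azuma--Hoeffding inequality, the sum of all $2mS$ of them exceeds $10S$ in
absolute value with probability at most
$2\exp(-2(10S)^2/(2mS))=2\exp(-100S/m)$.
\end{proof}

\section{Analysis of the expressive power}\label{sec:analysis}

Throughout this section, a \emph{circuit of size $N>n$} is a list of bits
$v_1,\dots,v_N$. Here $v_g=x_g$ for $g\le n$, and each later $v_g$ equals
$\mathrm{NAND}(v_i,v_j)$ for some $i,j<g$. Its output is $v_N$.

\subsection{Scenario 1 (biased rounding)}

We store the gate values as the digits of one integer, as Karloff and Ruzzo
\cite{karloff} do for the iterated mod problem. In our setting the digits are
noisy. They are restored at every gate, because the cosine is flat at multiples
of $\pi$.

\begin{theorem}\label{thm:circuits}
Let the rounding rule be biased and let $0<\delta\le1/3$. Every circuit of size
$N$ is computed with error $\delta$ by a one-pass, non-selective, fixed-point
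recurrence of width two, with
\[
T=O(N\Lambda/\kappa^2),\qquad p=O(N\log(\Lambda/\kappa)),\qquad
\Lambda:=\lceil\log(2N/\delta)\rceil.
\]
The matrices $A_t$ are triangular, with diagonal entries in $[1/2,2]$. The
implied constants are absolute.
\end{theorem}
\begin{proof}
Let $m$ be the least power of two with $m\kappa\ge480$, so that $w\ge480$. Put
\[
R:=m\Lambda,\qquad D:=4Rw,\qquad H:=27Rm.
\]
Let $B$ be the least power of two with $B\ge16mH$, and put
$\mu:=\lfloor B/(2kD)\rfloor/B\le1/2$. For $S\ge R$ sweeps, the failure
probability in Lemma~\ref{lem:sweep}(ii) is at most $\delta/N$.

\textbf{Construction.} The state is $(z,r)$, initially $(0,0)$. Stages
$g=1,\dots,N$ act on $z$ alone. Stage $g$ first multiplies $z$ by $B$, using
exact doublings. Let $z_g$ denote the amount added to $z$ in the remainder of
the stage. While the stage is in progress, $z_g$ denotes the amount added so
far. Thus, between probes,
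\begin{equation}\label{eq:digits}
z=\sum_{l=1}^gz_lB^{g-l}.
\end{equation}
For $g\le n$, the stage adds $Dx_g$. If $v_g=\mathrm{NAND}(v_i,v_j)$, the stage
adds $3Rw$ and then performs $R$ internal sweeps for each of the three pairs
\begin{equation}\label{eq:pairs}
(\tau,c)=(\mu B^{i-g},\,0),\qquad(\mu B^{j-g},\,0),\qquad
(\mu B^{i-g}+\mu B^{j-g},\,\tfrac12).
\end{equation}
For $a$ we take $1/(1+\tau)$, rounded down to a multiple of $B^{-N-1}$. After
stage $N$, we perform $R$ external sweeps with $(\tau,c)=(\mu,\frac12)$ and
accept if $r>1/2$.

\textbf{Bounds on every run.} We claim that $|z_l|\le H$ between probes and
that \eqref{eq:adm} holds. We argue by induction over the probes. If the digits
are bounded by $H$ before a probe, then $|z|\le2HB^{N-1}\le B^N/8$, and so
$|z'|\le B^N$. Since $0\le\tau\le1/B$ and $B\ge432m$, condition \eqref{eq:adm}
holds for that probe. Lemma~\ref{lem:sweep}(i) then gives
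$|z_g|\le3Rw+3R\cdot8m\le H$. The input digits are at most $D\le H$. This
proves the claim.

Next, for $i\le g$, equation \eqref{eq:digits} gives
$\mu B^{i-g}z=\mu\sum_lz_lB^{i-l}$. The terms with $l<i$ are integers, because
$\mu B\in\Z$. The terms with $l>i$ sum to at most $\mu H/(B-1)\le H/B$ in
absolute value. The term $\mu z_i$ is within $H/B$ of $z_i/(2kD)$. Hence
\begin{equation}\label{eq:read}
\Big\|\mu B^{i-g}z-\frac{z_i}{2kD}\Big\|\le\frac{2H}B\le\frac1{8m}.
\end{equation}
So the sweeps \eqref{eq:pairs} satisfy \eqref{eq:phase}, with $2kDu$ equal to
$z_i$, $z_j$, and $z_i+z_j$, respectively.

\textbf{Correctness.} Call a completed digit \emph{good} if
$|z_l/D-v_l|\le1/16$. The input digits are good. Define
\[
\Phi(\eta,\eta'):=\tfrac14\big(3+\cos\pi\eta+\cos\pi\eta'-\cos\pi(\eta+\eta')\big).
\]
This function equals NAND on $\{0,1\}^2$. By Lemma~\ref{lem:sweep}(ii) with
$S=3R$, except with probability $\delta/N$,
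\[
\big|z_g/D-\Phi(z_i/D,z_j/D)\big|\le60R/D\le1/32.
\]
At distance $t$ from a multiple of $\pi$, the cosine differs from its value at
that multiple by at most $t^2/2$. If $z_i$ and $z_j$ are good, it follows that
\[
\big|\Phi(z_i/D,z_j/D)-v_g\big|\le
\frac14\cdot\frac{\pi^2}2\cdot\frac{1+1+4}{16^2}<\frac1{32},
\]
so $z_g$ is good.

For the final sweeps, apply \eqref{eq:read} with $i=g=N$. Except with
probability $\delta/N$, the final value of $r$ is within $20R$ of
$-Rw\cos(\pi z_N/D)$. If $z_N$ is good, then $r\ge Rw/2$ when $v_N=1$ and
$r\le-Rw/2$ when $v_N=0$. There are at most $N$ failure events, so the error is
at most $\delta$.

Each stage takes $O(Rm)=O(\Lambda/\kappa^2)$ steps. All states and parameters
have $O(N\log B)$ bits, and $\log B=O(\log(\Lambda/\kappa))$.
\end{proof}

The circuit is evaluated entirely by the scalar recurrence
$z\leftarrow\fl(a_tz+b_t)$. With probability at least $1-\delta$, the residue
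of its final state modulo $B$ reveals $v_N$. For a fixed rule, the numbers $m$,
$k$, $w$, $\alpha_j$, and $K$ are constants. For $\delta=1/3$, the remaining
parameters are computable from the circuit in logarithmic space, since integer
division is \cite{hesse}. Predicting the likely decision is therefore
$\mathsf P$-hard. In particular, no randomized algorithm of polylogarithmic
depth and polynomial work samples the final state of one rounded diagonal
channel, unless every problem in $\mathsf P$ has such an algorithm.

We turn to logarithmic precision. An \emph{oblivious branching program} of width
$W$ and length $L$ has a state in $\{0,\dots,W-1\}$. It applies $L$
transitions, each an arbitrary function of the state and of one prescribed input
bit. We may assume that the last transition produces the output bit. Every
deterministic nonlinear RNN of constant width and logarithmic precision is such
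a program with $W=n^{O(1)}$.

\begin{theorem}\label{thm:programs}
Let the rounding rule be biased and let $0<\delta\le1/3$. Every oblivious
branching program of width $W$ and length $L$ is computed with error $\delta$
by a non-selective fixed-point recurrence of width two, with
\[
T\le L\Lambda\,(W/\kappa)^{O(1)},\qquad p=O(\log(W\Lambda/\kappa)),\qquad
\Lambda:=\lceil\log(2L/\delta)\rceil.
\]
The recurrence reads the input bits in the same order as the program.
\end{theorem}
\begin{proof}
Put $Q:=2W$, and let $m$ be the least power of two with $m\kappa\ge320W^2Q$.
Set $R:=m\Lambda$, $D:=RwQ^2$, and $H:=8mRWQ^3$. We maintain the invariant that
$r/D$ is within $1/(8W)$ of the state of the program. Initially $r$ is $D$
times the start state.

Consider a transition that reads $x_i$. Regard it as a function $F$ of
$v:=\text{state}+Wx_i\in\{0,\dots,Q-1\}$. The exact step
$(z,r)\leftarrow(r+DWx_i,0)$ ensures $|z/D-v|\le1/(8W)$. We interpolate $F$
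with the Fej\'er kernel:
\[
\Psi(\eta):=\frac1{Q^2}\sum_{l,l'=0}^{Q-1}\cos\frac{2\pi(l-l')\eta}Q
=\frac{\sin^2\pi\eta}{Q^2\sin^2(\pi\eta/Q)},\qquad
\widetilde F(\eta):=\sum_{v'=0}^{Q-1}F(v')\,\Psi(\eta-v').
\]
We have $\Psi\ge0$ and $\sum_{v'}\Psi(\eta-v')=1$. Moreover,
$\Psi(\eta)\ge(\sin\pi\eta)^2/(\pi\eta)^2\ge1-4\eta^2$. Consequently,
\begin{equation}\label{eq:fejer}
|\widetilde F(z/D)-F(v)|\le4W\,(z/D-v)^2\le\frac1{16W}.
\end{equation}

For each triple $(v',l,l')$, perform $RF(v')$ external sweeps with phase
$c=-(l-l')v'/Q$. As multiplier, use a dyadic $\tau\in[-1,1]$ with
$O(\log(mH))$ bits that is within $1/(8mH)$ of $(l-l')/(kQD)$. The total number
$S$ of sweeps is at most $RWQ^3$. By Lemma~\ref{lem:sweep}(i), every run has
$|r|\le H$ between probes, and hence $|z|\le H+DW\le2H$. Thus \eqref{eq:phase}
holds with $u=(l-l')z/(kQD)$.

If $S=0$, then $F\equiv0$ and $r=0$ is correct. Otherwise $S\ge R$, and
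Lemma~\ref{lem:sweep}(ii) gives, except with probability $\delta/L$,
\[
|r/D-\widetilde F(z/D)|\le\frac{20RWQ^3}D=\frac{20WQ}w\le\frac1{16W}.
\]
Together with \eqref{eq:fejer}, this restores the invariant. After the last
transition we accept if $r>D/2$. All states are $O(H)$ in absolute value and
each transition takes $O(H)$ steps, which gives the stated bounds.
\end{proof}

For a fixed biased rule, fixed-point recurrences of constant width, logarithmic
precision, and polynomial length thus compute exactly $\Lpoly$ with error
$1/3$. For the converse inclusion, observe that such a recurrence has
polynomially many states. Fixing the randomness of $O(n)$ independent runs and
taking their majority gives a branching program of polynomial size.

Theorem~\ref{thm:circuits} uses multipliers larger than one, whereas
state-space models usually have decaying transitions. In floating-point
arithmetic this restriction makes no difference, since the exponent absorbs the
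decay.

\begin{corollary}\label{cor:float}
Theorems~\ref{thm:circuits} and~\ref{thm:programs} hold in floating-point
arithmetic, with the same bounds on length and precision, and with all absolute
row sums of $A_t$ at most $1/2$. In Theorem~\ref{thm:circuits}, the diagonal
entries now lie in $[1/8,1/2]$.
\end{corollary}
\begin{proof}
Take the fixed-point recurrence $h_t$, of precision $p$. The absolute row sums
of its matrices are at most $2$. Let $o$ be the vector with both entries
$3\cdot2^p$. With significands of $s=p+2$ bits, define $h_0':=h_0+o$ and
\[
A_t':=A_t/4,\qquad b_t':=4^{-t}(b_t+o-A_to).
\]
If $h_{t-1}'=4^{-(t-1)}(h_{t-1}+o)$, then
$A_t'h_{t-1}'+b_t'=4^{-t}(A_th_{t-1}+b_t+o)$. The entries of the vector in
parentheses lie in $(2^{p+1},2^{p+2})$, where the spacing is one. Hence
$h_t'=4^{-t}(h_t+o)$, where $h_t$ is computed with the rule
$x\mapsto\fl(x+3\cdot2^p)-3\cdot2^p$. This rule has the same profile, and the
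constructions depend only on the profile. It remains to shift and scale the
threshold.
\end{proof}

Applying the shift by $o$ without the scaling shows that, in fixed-point
arithmetic too, only positive numbers need to be rounded. The simulations
therefore also cover rules that act on the magnitude, such as rounding toward
zero.

\subsection{Scenario 2 (unbiased rounding, fixed point)}

We begin with what linearity of expectation gives on its own. This observation
holds in both formats and allows input-dependent transitions.

\begin{proposition}\label{prop:mean}
Suppose that a recurrence with $\SR$ satisfies
$0<\Gamma_0\le|y-\theta|\le\Gamma_1$ on every run, and computes $f$ with error
$\delta<\Gamma_0/(\Gamma_0+\Gamma_1)$. Then the same recurrence computes $f$ in
exact arithmetic.
\end{proposition}
\begin{proof}
For a fixed input, $\E\,h_t=A_t\,\E\,h_{t-1}+b_t$, so $\E\,y$ is the exact
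output. If $f(x)=1$, then $\E\,y-\theta\ge(1-\delta)\Gamma_0-\delta\Gamma_1>0$.
The case $f(x)=0$ is symmetric.
\end{proof}

The recurrences of Theorem~\ref{thm:circuits} have
$\Gamma_1/\Gamma_0=O(\Lambda/\kappa^2)$. For a fixed rule and large $N$, they
meet this error requirement with $\delta=1/N$. At this level of confidence,
$\SR$ is thus the only rule that adds no power, in either format.

At constant error the argument fails, because rare and large outputs may
dominate the mean. Theorem~\ref{thm:floatsr} will show that this can really
happen. We need a property of fixed-point $\SR$ that is stronger than
unbiasedness. The next identity is the characteristic function formula for
uniform nonsubtractive dither; cf.~\cite{wannamaker}. What matters here is that
its coefficients form a probability distribution.

\begin{lemma}\label{lem:dual}
For every $\omega\in\R$, there is a random variable $\omega'\in\omega+\Z$ such
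that
\[
\E\,\chi(\omega\,\SR(x))=\E\,\chi(\omega'x)\qquad\text{for all }x\in\R.
\]
\end{lemma}
\begin{proof}
Let $\Delta(t):=\max\{0,1-|t|\}$. Then $\SR(x)=j$ with probability
$\Delta(j-x)$. The function
\[
G(x):=\chi(-\omega x)\,\E\,\chi(\omega\,\SR(x))
=\sum_{j\in\Z}\Delta(j-x)\,\chi(\omega(j-x))
\]
is continuous and $1$-periodic. Its Fourier coefficients are
\[
\widehat G_l=\int_\R\Delta(t)\,\chi((\omega+l)t)\,dt
=\Big(\frac{\sin\pi(\omega+l)}{\pi(\omega+l)}\Big)^2\ge0,
\]
with the value $1$ if $\omega+l=0$. They are summable, so
$G(x)=\sum_l\widehat G_l\chi(lx)$ everywhere. In particular,
$\sum_l\widehat G_l=G(0)=1$. Let $\omega'=\omega+l$ with probability
$\widehat G_l$.
\end{proof}

Applied backward in time, this identity defines a Markov chain on frequencies.
For a non-selective recurrence, the chain does not depend on the input, so it
can be sampled in advance. Sampling from a Fourier expansion in this way follows
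Bruck and Smolensky \cite{bruck} and Aharonov and Regev \cite{aharonov}. Part
(iii) below is the standard discrepancy argument; cf.~\cite{hajnal}.

\begin{theorem}\label{thm:upper}
Consider a non-selective fixed-point recurrence with $\SR$, of any width and
length, whose output always satisfies $|y|<2^p$. Let $P(x)$ be its acceptance
probability.

(i) There are a number $0\le C\le p+2$ and a random vector
$(\lambda_0,\dots,\lambda_n)$ such that
\[
P(x)=C\;\E\,\cos2\pi\Big(\lambda_0+\sum_{i=1}^n\lambda_ix_i\Big)
\qquad\text{for all }x\in\{0,1\}^n.
\]

(ii) If the recurrence computes $f$ with error $1/2-\gamma$, where $\gamma>0$,
then $f$ has a depth-two threshold circuit whose size and integer weights are
polynomial in $n$, $p$, and $1/\gamma$.

(iii) If, in addition, $f$ is the inner product modulo two of the two halves of
$x$, then $\gamma\le(p+3)\,2^{-n/4}$.
\end{theorem}
\begin{proof}
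\textbf{Part (i)}: Given $\omega\in\R^d$, draw $\omega'$ by applying
Lemma~\ref{lem:dual} independently to each coordinate. Since the coordinates of
the state are rounded independently,
\[
\E\,\chi(\omega\cdot h_t)
=\E_{\omega'}\big[\chi(\omega'\cdot b_t)\;
\E\,\chi\big((A_t^{\top}\omega')\cdot h_{t-1}\big)\big].
\]
Starting from a vector $\omega_T$, draw $\omega_t'$ from $\omega_t$ and put
$\omega_{t-1}:=A_t^{\top}\omega_t'$, for $t=T,\dots,1$. By induction,
\begin{equation}\label{eq:dual}
\E\,\chi(\omega_T\cdot h_T)
=\E\,\chi\Big(\omega_0\cdot h_0+\sum_{t=1}^T\omega_t'\cdot b_t(x_{i(t)})\Big).
\end{equation}
The law of the frequencies does not depend on $x$. Any function of one bit is
affine, so the argument of $\chi$ on the right is a random affine function of
$x$.

Put $Q:=2^{p+1}$. The possible outputs are distinct modulo $Q$, and the
accepting integers in $(-2^p,2^p)$ form an interval. Its indicator has an
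expansion $\sum_lc_l\chi(ly/Q)$ over $-Q/2<l\le Q/2$. Here $|c_0|\le1$, and
summing a geometric series gives $|c_l|\le1/(2|l|)$ for $l\ne0$. Hence
\[
C:=\sum_l|c_l|\le1+\sum_{l=1}^{2^p}\frac1l\le p+2.
\]
If $C=0$, there is nothing to prove. Otherwise, draw $l$ with probability
$|c_l|/C$ and apply \eqref{eq:dual} to $\chi(ly/Q)$. Absorb the phase of $c_l$
into the constant term and take real parts.

\textbf{Part (ii)}: By Hoeffding's inequality and a union bound over the $2^n$
inputs, there are $O(n(p+2)^2/\gamma^2)$ vectors $\lambda$ whose empirical
average in (i) is within $\gamma/4$ of $P(x)$ for every $x$. Reduce their
entries modulo $1$ and round them to multiples of $1/J$, where
$J:=\lceil8\pi(n+1)(p+2)/\gamma\rceil$. This changes each term by at most
$\gamma/4$. Each term is now a function of an integer affine form
$\ell(x)\in\{0,\dots,(n+1)J\}$. Round its values to multiples of $\gamma/4$.

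The resulting average differs from $P(x)$ by less than $\gamma$, so it exceeds
$1/2$ exactly when $f(x)=1$. After scaling by $4/\gamma$, each term is a
constant plus an integer combination of the threshold gates $[\ell(x)\ge v]$,
with coefficients $O((p+2)/\gamma)$. One further threshold gate makes the
comparison.

\textbf{Part (iii)}: Index $(-1)^{f}$ by the two halves of $x$. This gives a
Hadamard matrix of order $2^{n/2}$, with spectral norm $2^{n/4}$. The function
$\chi(\lambda_0+\sum_i\lambda_ix_i)$ is a product of two functions of modulus
one, one for each half. Its correlation with $(-1)^f$ under uniform $x$ is
therefore at most $2^{-n/4}$ in absolute value. The same holds for the constant
function $1$. By (i),
\[
2\gamma\le\E_x\big[(-1)^{f(x)}(1-2P(x))\big]\le(1+2C)\,2^{-n/4}.\qedhere
\]
\end{proof}

Combining the first two scenarios gives the classification. We allow the rule
to depend on the input length.

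\begin{corollary}\label{cor:dich}
For each $n$, fix a rounding rule with bias $\varepsilon_n$. Let $\mathcal C$
be the class of function families computed with error $1/3$ by non-selective
fixed-point recurrences of polynomial width, length, and precision.

(i) If $\varepsilon_n\ge n^{-O(1)}$, then $\mathcal C\supseteq\Ppoly$.

(ii) If $\varepsilon_n\le n^{-\omega(1)}$, then $\mathcal C\subsetneq\TC$.

\noindent In particular, a fixed rule satisfies $\mathcal C\subsetneq\TC$ if
and only if it is $\SR$.
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:circuits} and Lemma~\ref{lem:mode}. For
(ii), couple the given rule with $\SR$. As long as the two runs agree, each
rounding separates them with probability at most $\varepsilon_n$. Replacing the
rule by $\SR$ thus changes every acceptance probability by at most
$dT\varepsilon_n=o(1)$. Under any rule, the states have $O(T(p+\log d))$ bits.
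Theorem~\ref{thm:upper} therefore applies with $\gamma=1/7$ for large $n$. It
gives $\mathcal C\subseteq\TC$ and excludes the inner product, which lies in
$\TC$.
\end{proof}

\subsection{Scenario 3 (unbiased rounding, floating point)}

Lemma~\ref{lem:dual} relies on a uniform grid. In floating-point arithmetic,
adding $1$ is exact just below $2^s$ and random just above it. This produces a
random walk with an absorbing boundary. The walk keeps its mean, but it reaches
the boundary with high probability and thereby computes a minimum.

\begin{theorem}\label{thm:floatsr}
Let $0<\delta\le1/3$. Every circuit of size $N$ is computed with error $\delta$
by a one-pass, non-selective, floating-point recurrence with $\SR$, of width
two, length $O(N^3/\delta^2)$, and precision $O(N\log(N/\delta))$.
\end{theorem}
\begin{proof}
Let $B$ be the least power of two, and $U$ the least odd integer, such that
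$B-1$ and $U$ are at least $14N/\delta$. Take the least $s$ with
$2^{s-2}>B^{N+1}+4U^2$. We store two integers $z$ and $r$, initially zero, with
the offset $3\cdot2^{s-2}$. An affine update of $(z,r)$ is then a step of the
form \eqref{eq:rec}. As long as its exact result is below $2^{s-2}$ in absolute
value, it is rounded to the integers by $\SR$. This condition holds whenever
all earlier operations described below have succeeded. During stage $g$, we
keep $z=\sum_{l\le g}z_lB^{g-l}$ with digits $z_l\in\{0,1,2\}$.

\textbf{Reading a digit.} Consider the two steps
\[
r\leftarrow\SR(B^{l-g-1}z),\qquad r\leftarrow\SR(B^{l-g}z-Br).
\]
Both arguments have fractional part at most $2/(B-1)$. Except with probability
$4/(B-1)$, both are rounded down, and then $r=z_l$.

\textbf{Taking a minimum.} Let $r\in\{0,1,2\}$. Change its stored value to
$2^s-2+r$ by an exact addition. Then perform $U^2$ rounds, each of which adds
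$1$ in one step and subtracts $1$ in the next. If $r\le1$, all these steps are
exact and the value is unchanged.

If $r=2$, let $X_t$ be the stored value after round $t$, minus $2^s-1$. Then
$X_0=1$, and $0$ is absorbing. From $1$, a round leads to $0$, $1$, or $3$ with
probabilities $\frac12,\frac14,\frac14$. From an odd value at least $3$, it
moves by $-2$, $0$, or $2$ with probabilities $\frac14,\frac12,\frac14$. The
stored value stays below $2^{s+1}$ by the choice of $s$. Thus $X_t$ is a
martingale whose increments have conditional variance at least $1$ before
absorption.

Extend this chain indefinitely, and let $t^*$ be its first visit to $\{0,U\}$.
Optional stopping gives $\Pr[X_{t^*}=U]=1/U$ and
$\E\,t^*\le\E\,X_{t^*}^2=U$. By Markov's inequality, $X_{U^2}=0$ except with
probability $2/U$. Restoring the usual offset then gives
$r\leftarrow\min\{r,1\}$.

\textbf{Evaluating the circuit.} For $g\le n$, set $z\leftarrow Bz+x_g$. For a
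gate $v_g=\mathrm{NAND}(v_i,v_j)$, set $z\leftarrow Bz+2$. Read digit $i$ and
subtract $r$ from $z$, and then do the same for digit $j$. The last digit is
now $2-v_i-v_j$. Read it into $r$ and subtract $r$ from $z$, which clears it.
Replace $r$ by $\min\{r,1\}=v_g$ and add it to $z$. After stage $N$, accept if
$r>1/2$.

A gate takes $O(U^2)$ steps and fails with probability at most
$12/(B-1)+2/U\le\delta/N$. The claim follows.
\end{proof}

\section{Case study of common rounding rules}\label{sec:cases}

Equation \eqref{eq:parts} gives $k$ and $\kappa$ in closed form for common
rules; see Table~\ref{tab:rules}. For the first three rules,
Theorem~\ref{thm:circuits} needs $O(\log N)$ steps and $O(\log\log N)$ bits per
gate at constant error.

\begin{table}[ht]
\centering\footnotesize
\caption{Bias and largest Fourier mode of common rules.}\label{tab:rules}
\begin{tabular}{lllll}\hline
Rule & $q(u)$ for $0<u<1$ & $\varepsilon$ & $k$ & $2\pi\kappa$\\\hline
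Round down & $0$ & $1$ & $1$ & $1$\\
Round to nearest & $[u\ge1/2]$ & $1/2$ & $1$ & $1$\\
Up or down by a fair coin & $1/2$ & $1/2$ & $1$ & $1$\\
Stochastic, with $\nu$ random bits & $2^{-\nu}\lfloor2^\nu u\rfloor$ & $2^{-\nu}$ & $2^\nu$ & $2^{-\nu}$\\\hline
\end{tabular}
\end{table}

The last row describes implementations of stochastic rounding that draw a
limited number of random bits \cite{elarar}. Consider the inner product on $n$
bits, computed with error $1/3$ by a non-selective fixed-point recurrence of
polynomial precision, and let $\nu=o(n)$. By Theorem~\ref{thm:circuits},
$O(4^\nu n\log n)$ roundings suffice. Conversely, suppose that
$dT\le2^\nu/12$. The coupling in Corollary~\ref{cor:dich} then leaves an
advantage $\gamma\ge1/12$ under $\SR$, with an output of $2^{o(n)}$ bits. This
contradicts Theorem~\ref{thm:upper}(iii) for large $n$. The least number of
roundings therefore lies between $2^\nu/12$ and $O(4^\nu n\log n)$.

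\section{Conclusion}\label{sec:conclusion}

We have analyzed how rounding the state changes the power of linear
recurrences. Under any biased rule, two channels reach $\Lpoly$ at logarithmic
precision and $\Ppoly$ at polynomial precision. These are the levels of
difficulty that distinguish nonlinear from linear RNNs in exact arithmetic. For
non-selective fixed-point recurrences, unbiased stochastic rounding is the only
fixed rule that prevents this, and inverse-polynomial bias already suffices for
universality. In floating-point arithmetic with bounded error, no rule prevents
it.

These are worst-case results about expressivity, and they do not imply that
training finds such parameters. Theorem~\ref{thm:upper} assumes a linear
readout and input-independent transitions. Whether fixed-point $\SR$ admits a
parallel simulation at constant error without these assumptions remains open.

\end{document}
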